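\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Lap}{{\cal L}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{How Many Local LASSO Fits Can Be Aggregated?\\
Global Bias-Correction in Fixed Dimension with Weak Signals and Data-Driven Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many batches a divide-and-conquer method can tolerate when each batch reports only its LASSO fit, its Gram matrix and its penalty. There are $N$ batches of size $m$, and $n=Nm$. The dimension is fixed and the designs are bounded and well conditioned. The errors have mean zero, a common variance, and unknown, possibly skewed, densities under an exponential envelope. Each penalty may be chosen from the data by any rule, subject to a cap $\lambda\asymp m^{-\delta}$. No condition is placed on signal strength, and rates are uniform in the regression coefficient. For $\delta=1/2$, root-$n$ consistency is possible if and only if $N$ is at most polynomial in $m$. Beyond that range the minimax squared error is $n^{-1}\exp\{\Theta(\sqrt{\log N/\log m})\}$, as long as $\log n\le m^{1-\alpha}$ for a fixed $\alpha>0$. For $1/2<\delta<1$, the critical value of $\log N$ has order $m^{2\delta-1}(\log m)^3$. Below a small multiple of it our estimator is equivalent to full data least squares, and above a large multiple no method is root-$n$ consistent. For $\delta<1/2$ no method is root-$n$ consistent for any $N$. With identically distributed data and two preassigned penalties of order at most $m^{-1/2}$, the fits alone give root-$n$ consistency for polynomial $N$.
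\end{abstract}

\section{Introduction}

In a divide-and-conquer (DC) analysis, $n$ observations are held in $N$ batches of size $m$, and a global estimator is formed from the local ones. Averaging reduces their variance and leaves their bias. The local bias therefore limits the number of batches; see Zhang, Duchi and Wainwright (2013), Gu and Chen (2022), and Tepav\v{c}evi\'c, Jakoveti\'c and Savi\'c (2026). For the LASSO with penalty of order $m^{-\delta}$, averaging loses root-$n$ consistency once $N\gg m^{2\delta-1}$.

Lin and Li (2019) proposed to remove the bias after the local fits have been collected. They regress the fits on a covariate made from the Gram matrices and the penalties, and they obtain root-$n$ consistency for all $N$ and $m$. For the LASSO, their regression equation presupposes that every batch recovers the signed support, and their unbiasedness argument treats the penalties as unrelated to the noise. Both suppositions are restrictive. A coefficient between $n^{-1/2}$ and $m^{-1/2}$ in size is visible in the full data, yet a batch often sets it to zero. Penalties are usually cross-validated, as they are in the simulations of that paper. We therefore ask: \emph{without these suppositions, for which $N$ and $m$ do the same reports allow root-$n$ estimation by any method?}

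We have not found an answer in the literature. The theory of Chen and Xie (2014) for combining penalized fits has a minimum signal condition. Lee et al.\ (2017), Battey et al.\ (2018) and Lin and Lu (2019) debias inside each batch, using the inner products of the residuals with all covariates. A sparse fit withholds exactly this information for the unselected covariates. In fixed dimension the problem disappears if it is sent along with the Gram matrix, so our question concerns fits that are taken as given. Extrapolation methods (Bach, 2020; Liu and Sch\"afer, 2026) cancel terms of a smooth bias expansion, and Example 1 below shows how linear extrapolation fails at a weak signal.

We treat a LASSO fit as a least squares estimator observed only outside some thin slabs. Estimation under truncation is well understood for Gaussian data (Daskalakis et al., 2018) and for symmetric errors (Powell, 1986). We assume neither. What remains is that a least squares estimator is a sum of $m$ independent terms, so that its density can be continued across the slabs. We find the cost of this continuation and show that every method must pay it. Under Conditions \emph{C0}--\emph{C2} below (fixed dimension, capped penalties, regular designs and error densities), the results are as follows.
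\begin{enumerate}
\item[1)] \emph{Correction without sign recovery.} For penalties of order at most $m^{-1/2}$ and any polynomial $N$, we construct an estimator that is root-$n$ consistent uniformly in the coefficient, the error laws and the tuning rule. The batches need not be identically distributed.
\item[2)] \emph{A limit for all methods.} A lower bound, valid already for a known constant penalty, locates the critical order of $\log N$ for each $\delta\in[1/2,1)$. It also shows that no method is uniformly root-$n$ consistent when $m$ and the penalty are fixed and $N\to\infty$.
\item[3)] \emph{Full efficiency under light penalization.} For $1/2<\delta<1$ the estimator is equivalent to full data least squares up to $N=\exp\{c\,m^{2\delta-1}(\log m)^3\}$. Averaging needs $N=o(m^{2\delta-1})$ for this.
\item[4)] \emph{Aggregation from the fits alone.} For identically distributed data, polynomial $N$ and two preassigned penalties of order at most $m^{-1/2}$, root-$n$ consistency does not require the Gram matrices.
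\end{enumerate}

Several tools are borrowed. The weights are calibration weights in the sense of Deville and S\"arndal (1992), and the pilot is a score matching estimator (Hyv\"arinen, 2007). Daskalakis et al.\ (2021) extrapolate truncated densities by polynomial approximation. Lemma 3.2 is a variant of the Edgeworth expansion (Bhattacharya and Rao, 1976) in which the order may grow. Lemma 3.3 is an inequality of Logvinenko--Sereda type; see Kovrijkine (2001) and, for Hermite functions, Beauchard, Jaming and Pravda-Starov (2021). We prove the versions that we need. Leeb and P\"otscher (2008) explain why sparse estimators should be judged uniformly in the coefficient.

Section 2 states the problem and gives two examples. Section 3 contains the estimator and the main theorems, and Section 4 their extensions. Section 5 lists what remains open. All proofs are in the Appendix.

\section{Problem Formulation}

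\subsection{Divide-and-conquer}

Consider the model
\begin{equation}
Y_i=X_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
with $\beta\in\R^p$ and $p$ fixed. The indices are split into batches ${\cal H}_1,\dots,{\cal H}_N$ of size $m\ge 2p$. Batch $j$ computes
\[
S_j=\frac1m\sum_{i\in{\cal H}_j}X_iX_i^T,\qquad
\widehat\beta_j=\arg\min_b\ \frac1{2m}\sum_{i\in{\cal H}_j}(Y_i-X_i^Tb)^2+\lambda_j|b|_1,
\]
and reports $(\widehat\beta_j,S_j,\lambda_j)$. We write $|\cdot|$ for the Euclidean norm. Fix a constant $M\ge2p$ and assume the following.
\begin{enumerate}
\item[\emph{C0}.] $0\le\lambda_j\le\lambda$ for a known number $\lambda>0$. Otherwise $\lambda_j$ is an arbitrary, unknown and possibly randomized function of the data.
\item[\emph{C1}.] The design is fixed, $|X_i|\le M$, and $S_j\succeq M^{-1}I$ for every $j$.
\item[\emph{C2}.] The errors are independent, with mean zero and a common unknown variance $\sigma^2$. Each has a density bounded by $Me^{-|y|/M}$.
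\end{enumerate}
Condition \emph{C0} covers cross-validation over any grid in $[0,\lambda]$. Condition \emph{C2} keeps $\sigma^2$ away from zero and infinity, and it lets the error law change with $i$. Our object is the normalized minimax risk
\[
R=R(N,m,\lambda)=\inf_T\ \sup\ nE|T-\beta|^2 .
\]
Here $T$ is any function of the reports. The supremum is over $\beta\in\R^p$ and over all tuning rules, designs and error laws satisfying \emph{C0}--\emph{C2}. The answer depends on
\[
\ell=\sqrt m\,\lambda\qquad\text{and}\qquad\kappa=\frac{\log n}{\log m}.
\]

\subsection{Motivating examples and related issues}

Take $p=1$, $X_i=1$, standard normal errors, a fixed $\ell$, and $\beta=\mu/\sqrt m$. Then $\sqrt m\,\widehat\beta_j$ is the soft-thresholded value of a variable $u_j\sim N(\mu,1)$. The estimator of Lin and Li (2019) is the intercept in the regression of $\widehat\beta_j$ on $\lambda_j$. Let $Z$ be standard normal, with upper tail function $\bar\Phi$.

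\emph{Example 1. A weak signal.} Assign the penalties $\lambda/2$ and $\lambda$ to alternate batches. The expected intercept is $e(\mu)/\sqrt m$, where $e(0)=0$ and
\[
e'(0)=4\bar\Phi(\ell/2)-2\bar\Phi(\ell)<1,
\]
because $\bar\Phi$ is strictly convex on $[0,\infty)$. For small fixed $\mu\ne0$ the bias has order $m^{-1/2}$, whatever $N$ is. Discarding the coefficient by a majority vote causes an error of the same order.

\emph{Example 2. A data-driven penalty.} Let $\lambda_j\in\{0,\lambda\}$. The intercept is the average of the unpenalized fits, and it is unbiased if the penalties are preassigned. Suppose instead that they are chosen by Mallows' $C_p$. Then $\lambda_j=0$ exactly when $|u_j|>a=\min(\ell,\sqrt2)$. As $N\to\infty$ the intercept tends to $E[u_j\mid |u_j|>a]/\sqrt m$. The numerator vanishes at $\mu=0$ and has derivative $E[Z^2\mid|Z|>a]>1$ there. Thus tuning alone creates a bias of order $m^{-1/2}$.

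\section{Global bias-correction estimate in linear model}

\subsection{Modeling}

Let $b_j$ be the least squares estimator in batch $j$, and put $u_j=\sqrt m\,b_j$ and $\mu=\sqrt m\,\beta$. Then
\begin{equation}\label{u}
u_j=\mu+m^{-1/2}\sum_{i\in{\cal H}_j}S_j^{-1}X_i\varepsilon_i,\qquad Cov(u_j)=\sigma^2S_j^{-1}.
\end{equation}
The optimality conditions of the LASSO read
\begin{equation}\label{kkt}
S_j(b_j-\widehat\beta_j)=\lambda_jz_j,\qquad |z_j|_\infty\le1,\qquad
z_j^k=\operatorname{sgn}\widehat\beta_j^k\ \text{ if }\widehat\beta_j^k\neq0 .
\end{equation}
Define
\[
L=\ell\sqrt p\,\max_j\|S_j^{-1}\|,\qquad \Omega=\{u\in\R^p:\ \min_k|u^k|>L\}.
\]

\noindent{\bf Lemma 3.1.} \emph{Under C0 and C1, the reports determine whether $u_j\in\Omega$, and they determine $u_j$ when it does.}

\medskip
The law of $u_j$ does not involve the tuning rule. So the difficulty in Example 2 disappears if we use $u_j$ only on $\Omega$. It remains to recover the contribution of $\Omega^c$ to the mean.

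\subsection{Estimation}

Fix $\alpha\in(0,1)$ and put $K=\lceil10\kappa/\alpha\rceil$. Split the batches into two halves. Each half is processed with a pilot computed from the other.

\emph{Step 1. Pilot.} Fix a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\chi(u)=\prod_k\chi_0(|u^k|-L)$. Over the vector fields $D(u)=\tau u-\nu$, with $\tau\in\R$ and $\nu\in\R^p$, minimize
\begin{equation}\label{sm}
\sum_j\big\{\chi\,D^TS_jD-2\dv(\chi D)\big\}(u_j).
\end{equation}
This is a quadratic function of $(\tau,\nu)$, and it is computable by Lemma 3.1. Set $\check\mu=\nu/\tau$ and $\check\sigma^2=1/\tau$. If there is no unique minimizer with $\tau>0$, set $\check\mu=0$ and $\check\sigma^2=1$.

\emph{Step 2. Weights.} Let $\phi_j$ be the density of $N(\check\mu,\check\sigma^2S_j^{-1})$. Let ${\cal F}_j$ be the space of products $Q\phi_j$ with $Q$ a polynomial of degree at most $K$. Put $\omega(u)=\sum_k\cosh\{2(u^k-\check\mu^k)\}$. Let $F_j\in{\cal F}_j$ be the unique solution of the normal equations
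\begin{equation}\label{normal}
\int_\Omega \omega F_jF=\int_{\Omega^c}F\qquad\text{for all }F\in{\cal F}_j,
\end{equation}
and set $h_j=1_\Omega(1+\omega F_j)$. The weight $h_j$ vanishes where $u_j$ may be hidden, and yet $\int h_jF=\int F$ for every $F\in{\cal F}_j$.

\emph{Step 3. Aggregation.} Define the pseudo-responses
\begin{equation}\label{pseudo}
u_j^*=\check\mu+h_j(u_j)(u_j-\check\mu)
\end{equation}
and the two weighted means
\[
U^*=\Big(\sum_jS_j\Big)^{-1}\sum_jS_ju_j^*,\qquad
U^0=\Big(\sum_jS_j\Big)^{-1}\sum_jS_j\sqrt m\,\widehat\beta_j .
\]
Here $U^0/\sqrt m$ is the uncorrected DC estimator, with the weights of Lin and Xi (2011). Let $\widetilde U$ be the projection of $U^*$ on the ball with center $U^0$ and radius $L$. The global estimator is $\widetilde\beta=\widetilde U/\sqrt m$.

\subsection{Theoretical property}

Fix $\ell_0>0$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $p,M,\ell_0,\alpha$, and on $M'$ where it appears. The first lemma says that the density of $u_j$ is very close to ${\cal F}_j$.

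\medskip
\noindent{\bf Lemma 3.2.} \emph{Let $x=a+m^{-1/2}\sum_{i=1}^mv_i\varepsilon_i$, where $|v_i|\le M'$ and $m^{-1}\sum v_iv_i^T\succeq I/M'$. Let the $\varepsilon_i$ be independent, with mean zero and densities at most $Me^{-|y|/M}$. Write $f$ and $\Gamma$ for the density and covariance of $x$, and $\phi$ for the density of $N(0,\Gamma_0)$. Suppose that $\rho$ exceeds a large constant, $K\ge1$, and}
\[
|a|\le\rho^{-1},\qquad\|\Gamma-\Gamma_0\|\le\rho^{-3},\qquad K\rho^9\le m .
\]
\emph{Then $f(x)\le Ce^{-3|x|_\infty}$, and some polynomial $Q$ of degree less than $K$ satisfies}
\[
\big\|e^{3|x|_\infty}(f-Q\phi)\big\|_{L^2(\R^p)}\le C\rho^{-K}.
\]

The next lemma bounds the cost of crossing the slabs.

\medskip
\noindent{\bf Lemma 3.3.} \emph{Let $\gamma(x)=\exp(-x^TAx+b^Tx)$ with $0\prec A\preceq M'I$. Let $I_1,\dots,I_p$ be intervals of length $2L\le M'$. For every polynomial $Q$ of degree at most $K$,}
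\[
\int_{\R^p}Q^2\gamma\le Ce^{CL\sqrt K}\int_{\{x^k\notin I_k\text{ for all }k\}}Q^2\gamma .
\]

\noindent{\bf Lemma 3.4.} \emph{Assume C0--C2 and $\ell\le\ell_0$, and let $\min(N,m)$ exceed a large constant. With probability at least $1-C/N$,}
\[
|\check\mu-\mu|+|\check\sigma^2-\sigma^2|\le C\min(N,m)^{-1/3}.
\]

These lemmas lead to the upper bound. Let $\widehat\beta_{\rm full}$ be the least squares estimator from all $n$ observations.

\medskip
\noindent{\bf Theorem 3.5.} \emph{Assume C0--C2, $\ell\le\ell_0$ and $\log n\le m^{1-\alpha}$. For every $\beta\in\R^p$,}
\[
nE\big|\widetilde\beta-\widehat\beta_{\rm full}\big|^2\le C\ell\exp(C\ell\sqrt\kappa).
\]
\emph{In particular, $R\le C\{1+\ell\exp(C\ell\sqrt\kappa)\}$.}

\medskip
The exponential factor cannot be avoided.

\medskip
\noindent{\bf Theorem 3.6.} \emph{For all $N\ge1$ and $m\ge2p$,}
\begin{align}
R&\ge c\{1+\ell^6\exp(c\ell\sqrt\kappa)\}&&\text{if }\ell\le\ell_0,\label{low1}\\
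R&\ge c\min\{N\ell^2,\ \exp(\ell^2/8)\}&&\text{for every }\ell.\label{low2}
\end{align}
\emph{Both bounds hold in the submodel with $\lambda_j=\lambda$, one known design with $S_j=I$, and identically distributed errors.}

\medskip
For (\ref{low1}) we perturb the normal error law so that the density of $u_j$ changes almost entirely inside the thresholded region. This moves its mean and barely affects the reports. The perturbed errors are asymmetric, so (\ref{low1}) says nothing about models in which symmetry is known.

The two theorems together answer the question of the Introduction.

\medskip
\noindent{\bf Corollary 3.7.} \emph{Consider the model C0--C2 with $m\to\infty$ and $\lambda=\lambda_0m^{-\delta}$, where $\lambda_0>0$ is fixed. The constants below may also depend on $\lambda_0$ and $\delta$.}
\begin{enumerate}
\item[(a)] \emph{If $0<\delta<1/2$, then $R\to\infty$ for every choice of $N$. If also $\log N\le cm^{1-2\delta}$, then $R\asymp n\lambda^2$, and the uncorrected estimator attains this order.}
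\item[(b)] \emph{If $\delta=1/2$, then $R=O(1)$ if and only if $\log N=O(\log m)$. If $\log N/\log m\to\infty$ and $\log n\le m^{1-\alpha}$, then}
\[
\log R\asymp\sqrt{\log N/\log m}.
\]
\item[(c)] \emph{If $1/2<\delta<1$, there are constants $0<c_1<c_2$ such that, with $\alpha=1-\delta$,}
\begin{align*}
\log N\le c_1m^{2\delta-1}(\log m)^3&\ \Longrightarrow\ nE|\widetilde\beta-\widehat\beta_{\rm full}|^2\to0,\\
\log N\ge c_2m^{2\delta-1}(\log m)^3&\ \Longrightarrow\ R\to\infty .
\end{align*}
\end{enumerate}

The divergent lower bounds come from pairs of models that cannot be told apart reliably. Hence they also exclude uniform boundedness in probability of $\sqrt n(T-\beta)$.

\section{Extensions}

\subsection{Other sparse fits}

The proof of Theorem 3.5 uses only two consequences of (\ref{kkt}). One is that $|S_j(b_j-\widehat\beta_j)|_\infty\le\lambda$. The other is that this vector is known when $\widehat\beta_j$ has no zero coordinate. Both hold for any stationary point of SCAD or MCP, if the tuning parameters are reported and the slope at zero is at most $\lambda$. So Theorem 3.5 covers these fits.

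When $S_j=I$, the usual SCAD and MCP thresholding rules at level $\lambda$ are functions of the LASSO fit. Theorem 3.6 therefore covers them too.

\subsection{Global bias-correction without the Gram matrices}

Suppose now that only the sparse vectors $\widehat\beta_j$ are available. We replace \emph{C0}--\emph{C2} by the following condition, which permits heteroscedastic errors.
\begin{enumerate}
\item[\emph{C3}.] The pairs $(X_i,Y_i)$ are independent and identically distributed, $|X|\le M$ and $EXX^T\succeq M^{-1}I$. Given $X$, the error has mean zero and a density at most $Me^{-|y|/M}$. Odd batches use a nonrandom penalty $\lambda\le\ell_0/\sqrt m$, and even batches use $2\lambda$.
\end{enumerate}

\noindent{\bf Theorem 4.1.} \emph{Fix $\kappa_0\ge1$. There is an estimator $T$, depending only on $m,\kappa_0$ and $\widehat\beta_1,\dots,\widehat\beta_N$, such that $\sqrt n(T-\beta)=O_p(1)$ as $m\to\infty$ with $n\le m^{\kappa_0}$. This holds uniformly over $\beta\in\R^p$ and over the laws and penalties in C3.}

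\medskip
On each open orthant the fit agrees with a vector whose mean is linear in the penalty. We estimate that mean at both penalties by calibration on one orthant. We then extrapolate to penalty zero, which is the regression step of Lin and Li (2019).

\section{Conclusions and future works}

Under \emph{C0}--\emph{C2} and for $1/2\le\delta<1$, global bias-correction of LASSO fits needs neither sign recovery, nor symmetric errors, nor knowledge of the tuning rule. It tolerates far more batches than averaging does. The number is still limited, and Corollary 3.7 gives the order of the limit for $\log N$.

The constants in the exponents of Theorems 3.5 and 3.6 do not match. The upper bound does not cover $\log n>m^{1-\alpha}$, a growing dimension, or cross-validation over an uncapped grid. Its constants deteriorate quickly with $p$ and $\ell_0$, because the correction uses only batches that select every covariate. The estimator thus establishes what is attainable in order of magnitude. We have run no simulations and make no claim about its finite-sample performance. A practical version should also use the partially selected batches.

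\section*{References}
\begin{description}
\item Bach, F. (2020). On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835.
\item Battey, H., Fan, J., Liu, H., Lu, J. and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. \emph{Ann. Statist.}, {\bf46}, 1352--1382.
\item Beauchard, K., Jaming, P. and Pravda-Starov, K. (2021). Spectral estimates for finite combinations of Hermite functions and null-controllability of hypoelliptic quadratic equations. \emph{Studia Math.}, {\bf260}, 1--43.
\item Bhattacharya, R. N. and Rao, R. R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.
\item Chen, X. and Xie, M. (2014). A split-and-conquer approach for analysis of extraordinarily large data. \emph{Statist. Sinica}, {\bf24}, 1655--1684.
\item Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. In \emph{Proceedings of FOCS}.
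\item Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. In \emph{Proceedings of COLT}.
\item Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, {\bf87}, 376--382.
\item Gu, J. and Chen, S. X. (2022). Weighted distributed estimation under heterogeneity. arXiv:2209.06482.
\item Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Comput. Statist. Data Anal.}, {\bf51}, 2499--2512.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kovrijkine, O. (2001). Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, {\bf129}, 3037--3047.
\item Lee, J. D., Liu, Q., Sun, Y. and Taylor, J. E. (2017). Communication-efficient sparse regression. \emph{J. Mach. Learn. Res.}, {\bf18}, 1--30.
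\item Leeb, H. and P\"otscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. \emph{J. Econometrics}, {\bf142}, 201--211.
\item Lin, L. and Li, F. (2019). A global bias-correction DC method for biased estimation under memory constraint. arXiv:1904.07477.
\item Lin, L. and Lu, J. (2019). A race-DC in big data. arXiv:1911.11993.
\item Lin, N. and Xi, R. (2011). Aggregated estimating equation estimation. \emph{Stat. Interface}, {\bf4}, 73--83.
\item Liu, Y. and Sch\"afer, F. (2026). Debiasing sketched ridge regression: a functional estimation perspective. arXiv:2611.41765.
\item Powell, J. L. (1986). Symmetrically trimmed least squares estimation for Tobit models. \emph{Econometrica}, {\bf54}, 1435--1460.
\item Tepav\v{c}evi\'c, P., Jakoveti\'c, D. and Savi\'c, M. (2026). One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700.
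\item Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.}, {\bf14}, 3321--3363.
\end{description}

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\emph{Proof of Lemma 3.1.} By (\ref{kkt}), $|u_j-\sqrt m\,\widehat\beta_j|\le L$. If $\widehat\beta_j$ has a zero coordinate, it follows that $u_j\notin\Omega$. Otherwise $b_j=\widehat\beta_j+\lambda_jS_j^{-1}\operatorname{sgn}\widehat\beta_j$ is known. $\square$

\bigskip
\noindent\emph{Proof of Lemma 3.2.} The eigenvalues of $\Gamma$ and $\Gamma_0$ lie in $[c,C]$, and $m\ge\rho^9$ is large. Let $\Lap(\zeta)=E\exp(\zeta^Tx)$. Expanding the cumulant generating function of each error gives, for complex $|\zeta|\le c\sqrt m$,
\begin{equation}\label{cgf}
\Lap(\zeta)=\exp\big\{a^T\zeta+\tfrac12\zeta^T\Gamma\zeta+O(|\zeta|^3/\sqrt m)\big\}.
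\end{equation}
We shall integrate over the sets $\zeta=t+\mathrm i\xi$, where $\xi\in\R^p$ and $t=\pm3e_k$ for a coordinate vector $e_k$. On these sets, (\ref{cgf}) gives $|\Lap|\le Ce^{-c|\xi|^2}$ for $|\xi|\le c_3\sqrt m$, with $c_3$ a small constant.

\emph{High frequencies.} We have
\[
|\Lap(t+\mathrm i\xi)|=\Lap(t)\prod_i|\varphi_i(v_i^T\xi/\sqrt m)|,
\]
where $\Lap(t)\le C$ and $\varphi_i$ is the characteristic function of an exponentially tilted error. The tilted density is at most $Ce^{-|y|/C}$, so $\int|\varphi_i|^2\le C$. When $|s|$ is bounded below, the set $\{y:1-\cos(sy-\vartheta)<\eta\}$ has tilted probability $O(\sqrt\eta)$, uniformly in $s$ and $\vartheta$. Hence $|\varphi_i(s)|\le1-c$ for such $s$.

For each unit vector $e$, at least $cm$ indices satisfy $|v_i^Te|\ge c$. Choosing vectors one at a time, with $e$ orthogonal to those already chosen, we find two disjoint $p$-tuples of the $v_i$ whose determinants are at least $c$ in modulus. By the Cauchy--Schwarz inequality and a linear change of variables, the product of the corresponding $2p$ factors has integral at most $Cm^{p/2}$. For $|\xi|>c_3\sqrt m$, the product of the other factors is at most $(1-c)^{cm-2p}$. Therefore
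\begin{equation}\label{high}
\int_{|\xi|>c_3\sqrt m}\big(|\Lap|+|\Lap|^2\big)\,d\xi\le Ce^{-cm}.
\end{equation}
Fourier inversion now gives $e^{t^Tx}f(x)\le C$, which is the first assertion.

\emph{Approximation.} Let $G(\zeta)=\Lap(\zeta)\exp(-\zeta^T\Gamma_0\zeta/2)$, and let $G_s$ be the homogeneous part of degree $s$ in its Taylor series. Put $r=\sqrt m/\rho^4$, so that $r^2\ge K\rho$. For $|\zeta|\le r$ and complex $|z|\le\rho$, (\ref{cgf}) gives $|G(z\zeta)|\le\exp(|\zeta|+C|\zeta|^2/\rho)$. Cauchy's inequality in $z$ yields
\begin{equation}\label{cauchy}
|G_s(\zeta)|\le\rho^{-s}\exp(|\zeta|+C|\zeta|^2/\rho)
\end{equation}
for all $s$ and $|\zeta|\le r$. If $s<K$, then (\ref{cauchy}) extends to $|\zeta|>r$ with a larger $C$. This follows from homogeneity, since
\[
(|\zeta|/r)^K\le\exp(K|\zeta|^2/r^2)\le\exp(|\zeta|^2/\rho).
\]

The function $\Lap_K(\zeta)=\exp(\zeta^T\Gamma_0\zeta/2)\sum_{s<K}G_s(\zeta)$ is the Laplace transform of $Q\phi$ for a real polynomial $Q$ of degree less than $K$. Since $\rho$ is large, (\ref{cauchy}) shows that on our sets of integration
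\[
|\Lap_K|\le Ce^{-c|\xi|^2}\ \text{ everywhere},\qquad
|\Lap-\Lap_K|\le C\rho^{-K}e^{-c|\xi|^2}\ \text{ for }|\zeta|\le r .
\]
Together with the bounds on $\Lap$, this gives
\[
\|\Lap-\Lap_K\|_{L^2(d\xi)}\le C(\rho^{-K}+e^{-cr^2})\le C\rho^{-K},
\]
where we used $r^2\ge K\rho$. Plancherel's identity for the $2p$ values of $t$ finishes the proof. $\square$

\bigskip
\noindent\emph{Proof of Lemma 3.3.} First let $p=1$. After an affine change of variable we must treat $F=Qe^{-x^2/2}$ and an interval $I$ of length $d\le CL$. Norms are in $L^2(\R)$. The function $F$ is a combination of Hermite functions of order at most $K$, so $\|F'\|^2+\|xF\|^2\le(2K+1)\|F\|^2$. Its derivative has the same form with degree at most $K+1$. By induction,
\[
\|F^{(r)}\|\le(2K+2r)^{r/2}\|F\|.
\]

Interpolate $F$ at the nodes $x_i=x+d(1+i/r)$, $i=1,\dots,r$, and evaluate at $x$:
\[
F(x)=\sum_ia_iF(x_i)+F[x,x_1,\dots,x_r]\prod_i(x-x_i).
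\]
The Lagrange coefficients $a_i$ do not depend on $x$, and
\[
\sum_i|a_i|\le\sum_i\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}\le(4e)^r .
\]
By the Hermite--Genocchi formula, the divided difference is an average of translates of $F^{(r)}/r!$. For $x\in I$ all the nodes lie outside $I$. Hence
\[
\|F1_I\|\le(4e)^r\|F1_{I^c}\|+\Big(\frac{2ed\sqrt{2K+2r}}{r}\Big)^r\|F\|.
\]
The last coefficient is at most $1/2$ for $r=\lceil C(1+d\sqrt K)\rceil$, because $d$ is bounded. Thus $\|F\|\le2\{1+(4e)^r\}\|F1_{I^c}\|$, as required.

This bound does not depend on the position of $I$. For general $p$, the restriction of $Q^2\gamma$ to a line parallel to a coordinate axis has the one-dimensional form. Apply the bound to one coordinate after another, using Fubini's theorem. $\square$

\bigskip
\noindent\emph{Proof of Lemma 3.4.} Write $y=u-\mu$ and $D=y/\sigma^2+\Delta$, where $\Delta=\theta_0y+\theta_1$ and $\theta=(\theta_0,\theta_1)\in\R^{1+p}$. Up to a term free of $\theta$, the $j$th summand of (\ref{sm}) is
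\[
\chi\,\Delta^TS_j\Delta+2\{\chi\,\Delta^TS_jy/\sigma^2-\dv(\chi\Delta)\}=\theta^TA_j\theta+2\theta^TB_j .
\]
The entries of $A_j$ and $B_j$ are smooth functions of $y$. They and their first three derivatives are bounded by $C(1+|y|^2)$, uniformly in $\mu$.

Suppose for the moment that $y\sim N(0,\sigma^2S_j^{-1})$. Integration by parts gives $EB_j=0$. Also $EA_j\succeq cI$, because $\{\chi=1\}$ contains a unit cube within a bounded distance of $\mu$. Under the true law (\ref{u}) these expectations change by $O(m^{-1/2})$. To see this, replace the errors one at a time by normal variables of the same variance; each replacement costs $O(m^{-3/2})$ by Taylor's formula.

The summands are independent and have bounded sixth moments. So their averages $\bar A,\bar B$ are within $N^{-1/3}$ of their means, except with probability $C/N$. On that event $\bar A\succeq cI$, and the minimizer $\theta=-\bar A^{-1}\bar B$ has norm at most $C\min(N,m)^{-1/3}$. Finally, $\tau=\sigma^{-2}+\theta_0$ and $\check\mu=\mu-\theta_1/\tau$. $\square$

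\bigskip
\noindent\emph{Proof of Theorem 3.5.} Let $U=\sqrt m\,\widehat\beta_{\rm full}=(\sum S_j)^{-1}\sum S_ju_j$. We must bound $NE|\widetilde U-U|^2$. By (\ref{kkt}), $|U-U^0|\le L\le C\ell$. Thus $U$ lies in the ball on which we project, and
\begin{equation}\label{proj}
|\widetilde U-U|\le\min\{|U^*-U|,\,2L\}.
\end{equation}
If $\min(N,m)$ is bounded, then so is $N$, and (\ref{proj}) proves the claim. Assume from now on that $\min(N,m)$ is large.

Put $q_j=h_j-1$ and $e_j=q_j(u_j)(u_j-\check\mu)$, so that $u_j^*=u_j+e_j$. Then $U^*-U=W_1+W_2$, where each $W_s$ is $(\sum_{j=1}^NS_j)^{-1}$ times the sum of $S_je_j$ over one half. Fix a half. Condition on its pilot, and suppose that the pilot satisfies the bound of Lemma 3.4.

\emph{Size of the weights.} The set $\Omega^c$ is a union of $p$ slabs of width $2L$, so $\int_{\Omega^c}\omega^{-1}\le CL$. The function $\omega\phi_j^2$ is a sum of $2p$ Gaussian functions, and Lemma 3.3 applies to each. Taking $F=F_j$ in (\ref{normal}), we get
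\[
\int_\Omega\omega F_j^2=\int_{\Omega^c}F_j\le\Big(CL\int_{\R^p}\omega F_j^2\Big)^{1/2}
\le\Big(CLe^{CL\sqrt K}\int_\Omega\omega F_j^2\Big)^{1/2}.
\]
Consequently
\begin{equation}\label{q}
\int\frac{q_j^2}{\omega}=\int_{\Omega^c}\frac1\omega+\int_\Omega\omega F_j^2\le V,\qquad\text{where }V=C\ell e^{C\ell\sqrt\kappa}.
\end{equation}

\emph{Variance and bias.} Put $\rho=\min(N,m)^{\alpha/10}$. Then $\rho^K\ge\min(N,m)^\kappa\ge N$. Moreover $K\rho^9\le Cm^{1-\alpha/10}/\log m\le m$, and $\rho^{-3}\ge\min(N,m)^{-3/10}$ exceeds any fixed multiple of the pilot error. So Lemma 3.2 applies to $x=u_j-\check\mu$, with $v_i=S_j^{-1}X_i$ and $\Gamma_0=\check\sigma^2S_j^{-1}$.

We write all integrals in the variable $x$. Since $\omega\le Ce^{2|x|_\infty}$, the first assertion of that lemma and (\ref{q}) give
\[
E|e_j|^2=\int q_j^2|x|^2f\le V\sup(|x|^2\omega f)\le CV .
\]
Each coordinate of $xQ\phi$ belongs to ${\cal F}_j$, and $q_j$ is orthogonal to ${\cal F}_j$ by (\ref{normal}). Hence
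\[
|Ee_j|^2=\Big|\int q_j\,x\,(f-Q\phi)\Big|^2\le V\int\omega|x|^2(f-Q\phi)^2\le CV\rho^{-2K}\le CV/N .
\]
Given the pilot, the $e_j$ in the half are independent. So the conditional mean of $|W_s|^2$ is at most $CV/N$.

The pilot fails with probability at most $C/N$. Therefore
\[
E\min(|W_s|,2L)^2\le C(V+L^2)/N\le CV/N,
\]
and (\ref{proj}) gives the first assertion. The second follows because $nE|\widehat\beta_{\rm full}-\beta|^2\le C$. $\square$

\bigskip
\noindent\emph{Proof of Theorem 3.6.} Let $m_1=\lfloor m/p\rfloor$. In each batch, for each $k$, let $m_1$ rows equal $\sqrt{m/m_1}$ times the $k$th coordinate vector, and let the remaining rows be zero. Then $S_j=I$ and \emph{C1} holds. The coordinate $u_j^k$ is $m_1^{-1/2}$ times the sum of the responses in its block. With $\lambda_j=\lambda$, the report reveals $u_j^k$ if $|u_j^k|>\ell$, and otherwise only that $|u_j^k|\le\ell$.

\emph{Proof of (\ref{low1}).} Standard normal errors give $R\ge p$, which is the minimax risk with the full data. Let $J=\lfloor c_0\log N/\log m\rfloor$, with $c_0$ small. Since $\sqrt\kappa\le C(1+\sqrt J)$, it suffices to prove
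\[
R\ge cB^2,\qquad\text{where }B=\ell^3e^{\ell\sqrt J/3}.
\]
We may assume that $B$ exceeds a large constant, and hence that $J\ge1+\ell_0^2$. Below, $\|\cdot\|$ is the $L^2$ norm under standard normal laws.

\emph{(i) A polynomial concentrated in $[-\ell,\ell]$.} With $T_J$ the Chebyshev polynomial, let
\[
P(x)=x\,T_J\Big(1+\frac{\ell^2-x^2}{10J}\Big).
\]
It is odd and has degree $2J+1$. For $|x|>\ell$ the second factor is at most $\max\{1,(x^2/(5J))^J\}$ in modulus. Since $EZ^{4J+2}=(4J+1)!!\le(5J)^{2J}$,
\begin{equation}\label{out}
E[P(Z)^2;\,|Z|>\ell]\le2 .
\end{equation}
For $|x|\le\ell$, use $T_J(1+2s^2)=\cosh(2J\operatorname{arcsinh}s)$. The second factor then lies between $1$ and $e^{\ell\sqrt J}$, and it is at least $\frac12e^{\ell\sqrt J/3}$ when $|x|\le\ell/2$. Thus
\begin{equation}\label{in}
\|P\|^2\le C^J,\qquad E[ZP(Z)]\ge cB-\sqrt2 .
\end{equation}

\emph{(ii) Two error laws.} Write $P=\sum_ra_rH_r$ in the Hermite polynomials orthogonal for the standard normal density $\phi$. Put
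\[
\eta=\frac1{10\sqrt{pN}},\qquad g_0=\eta\sum_ra_rm_1^{r/2-1}H_r ,
\]
and let $g$ be $g_0$ clipped to $[-1/2,1/2]$. As $g$ is odd, $\phi(1+g)$ and $\phi(1-g)$ are densities, and each is the reflection of the other.

In model $\pm$, let the responses in all nonzero rows be independent with density $\phi(1\pm g)$. Their mean is at most $1/2$ in modulus, so the centered density is at most $2e^{-|y|}$. Give the errors in the zero rows the same centered law. Then \emph{C2} holds. All coordinates of $\mu$ equal a common value $\pm\mu_+$.

\emph{(iii) The law of a block sum.} Let $Z_1,\dots,Z_{m_1}$ be independent standard normal variables, and let $u=m_1^{-1/2}\sum Z_i$. The density of $u_j^k$ in model $\pm$, divided by $\phi$, is $E[\prod_i\{1\pm g(Z_i)\}\mid u]$. Because $E[H_r(Z_1)\mid u]=m_1^{-r/2}H_r(u)$,
\[
E\Big[\sum_ig_0(Z_i)\,\Big|\,u\Big]=\eta P(u).
\]

Put $t=m_1\|g_0\|^2\le\eta^2m^{2J}\|P\|^2$. By (\ref{in}), a small enough $c_0$ ensures that $(3^{2J+1}+1)t\le\eta$. We have $|g-g_0|\le g_0^2$. Gaussian hypercontractivity states that a polynomial of degree $d$ has $L^4$ norm at most $3^{d/2}$ times its $L^2$ norm (Janson, 1997, Chapter 5). Since $g-g_0$ has mean zero, it follows that
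\[
\Big\|\sum_i(g-g_0)(Z_i)\Big\|=\sqrt{m_1}\,\|g-g_0\|\le3^{2J+1}t .
\]
Products of $g(Z_i)$ over distinct index sets are orthogonal, so
\[
\Big\|\prod_i\{1\pm g(Z_i)\}-1\mp\sum_ig(Z_i)\Big\|^2\le e^t-1-t\le t^2 .
\]
Conditional expectation is a contraction. The density of $u_j^k$ is therefore
\[
\phi\cdot(1\pm\eta P+r_\pm),\qquad\|r_\pm\|\le\eta .
\]

\emph{(iv) Testing.} By (\ref{in}), $\mu_+\ge\eta\{E[ZP(Z)]-1\}\ge c\eta B$. Thresholding replaces the likelihood ratio on $[-\ell,\ell]$ by its average there, and the odd function $P$ averages to zero. By (\ref{out}), one thresholded coordinate has $\chi^2$ divergence at most $(\sqrt2+1)^2\eta^2\le6\eta^2$ from a thresholded standard normal variable.

For all $pN$ coordinates the divergence is at most $e^{0.06}-1<1/16$. Each model is then within total variation distance $1/8$ of the normal one, so the two models are within $1/4$ of each other. Le Cam's two-point inequality gives $R\ge cN\mu_+^2\ge cB^2$.

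\emph{Proof of (\ref{low2}).} Take standard normal errors and $\mu=(\pm\Delta,0,\dots,0)^T$, with $0<\Delta\le\ell/4$. The first coordinate is set to zero with the same probability in both models. So the squared Hellinger distance between the laws of one report is
\[
\int_{|u|>\ell}\big\{\sqrt{\phi(u-\Delta)}-\sqrt{\phi(u+\Delta)}\big\}^2du
\le\Delta^2\int_{|u|>\ell}u^2e^{|u|\Delta}\phi(u)\,du\le C\Delta^2e^{-\ell^2/8}.
\]
Choose $\Delta^2=\min\{\ell^2/16,\ ce^{\ell^2/8}/N\}$ with $c$ small. The laws of all $N$ reports are then within total variation distance $1/4$, and $R\ge cN\Delta^2$. $\square$

\bigskip
\noindent\emph{Proof of Corollary 3.7.} Here $\ell=\lambda_0m^{1/2-\delta}$ and $\kappa=1+\log N/\log m$.

In (a), $\ell\to\infty$, and (\ref{low2}) gives $R\to\infty$. If $\log N\le\ell^2/16$, it gives $R\ge cN\ell^2=cn\lambda^2$. The uncorrected estimator has normalized risk at most $C(1+N\ell^2)$, since $|U^0-U|\le L$.

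In (b), $\ell$ is constant, and both statements follow from Theorem 3.5 and (\ref{low1}).

In (c), the first hypothesis implies $\log n\le m^{\delta}$ for large $m$, and $\ell\sqrt\kappa\le\ell+\lambda_0\sqrt{c_1}\log m$. The bound of Theorem 3.5 is then at most $Cm^{1/2-\delta+C\sqrt{c_1}}$, which tends to zero for small $c_1$. Under the second hypothesis, (\ref{low1}) gives $R\ge cm^{3-6\delta+c\sqrt{c_2}}$, which diverges for large $c_2$. $\square$

\bigskip
\noindent\emph{Proof of Theorem 4.1.} We construct an estimator below, and replace it by $\widehat\beta_1$ whenever it is undefined or farther than $(\log N)/\sqrt m$ from $\widehat\beta_1$. We shall see that $\widehat\beta_1-\beta=O_p(m^{-1/2})$, so this rule settles bounded $N$. By passing to subsequences, it remains to treat an arbitrary sequence of models with $N\to\infty$.

\emph{Reduction to regular designs.} Let ${\cal E}_j$ be the event that $S_j$ and $m^{-1}\sum_{i\in{\cal H}_j}Var(\varepsilon_i|X_i)X_iX_i^T$ are within $m^{-1/3}$ of their means. Call these means $\Sigma$ and $\Xi$. By Hoeffding's inequality, all $N$ events hold with probability tending to one, and we condition on them. They involve only the designs, so the batches remain independent and identically distributed, and $Eu_j=\mu$. By (\ref{u}) and (\ref{kkt}), $\sqrt m\,\widehat\beta_1-\mu=O_p(1)$.

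\emph{A linear relation on one orthant.} Let $s$ be the sign vector of $\widehat\beta_1$, with zeros counted as positive, and let $O$ be the open orthant with these signs. Fix a large $A$. Condition on the first batch and suppose that $|\sqrt m\,\widehat\beta_1-\mu|\le A$, so that $s^k\mu^k\ge-A$ for all $k$. Constants may now depend on $A$ and $\kappa_0$; the estimator will not depend on $A$.

For a later batch with penalty $t\lambda$, where $t\in\{1,2\}$, put
\[
w_j=u_j-t\ell S_j^{-1}s .
\]
By (\ref{kkt}) and the uniqueness of the fit, $\sqrt m\,\widehat\beta_j\in O$ if and only if $w_j\in O$, and in that case the two vectors are equal. Thus $w_j$ is observed on $O$. Its mean is $\mu_t=\mu-t\ell E[S_j^{-1}]s$, and hence
\begin{equation}\label{extra}
\mu=2\mu_1-\mu_2 .
\end{equation}
Given the design, $w_j$ has the form treated in Lemma 3.2. Its conditional mean and covariance are within $Cm^{-1/3}$ of $\mu_t$ and $\Gamma=\Sigma^{-1}\Xi\Sigma^{-1}$.

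\emph{Pilot.} Use half of the batches with penalty $t\lambda$. With $\chi(w)=\prod_k\chi_0(s^kw^k)$, minimize
\[
\sum_j\{\chi|D|^2-2\dv(\chi D)\}(w_j)
\]
over the fields $D(w)=\Theta w-\nu$ with $\Theta$ symmetric. The set $\{\chi=1\}$ contains a unit cube within a bounded distance of $\mu_t$. The proof of Lemma 3.4 therefore applies, expanded about $D=\Gamma^{-1}(w-\mu_t)$, with errors $O(m^{-1/3})$ in the expectations. With probability tending to one, $\check\mu=\Theta^{-1}\nu$ and $\Gamma_0=\Theta^{-1}$ are within $C\min(N,m)^{-1/3}$ of $\mu_t$ and $\Gamma$.

\emph{Calibration.} Define $h$ by (\ref{normal}), with $O$ in place of $\Omega$, the reference law $N(\check\mu,\Gamma_0)$, and $K=\lceil20\kappa_0\rceil$. The degree is bounded, and $O$ contains a unit cube within a bounded distance of $\check\mu$. Equivalence of norms on polynomials of degree at most $K$ gives $\int\omega F^2\le C\int_O\omega F^2$ on the corresponding space. As in (\ref{q}), $\int(h-1)^2/\omega\le C$.

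On the other half, form $w_j^*=\check\mu+h(w_j)(w_j-\check\mu)$. Apply Lemma 3.2 given the design, with $\rho=\min(N,m)^{1/20}$. The variance and bias calculations in the proof of Theorem 3.5 give
\[
E|w_j^*-w_j|^2\le C,\qquad|E(w_j^*-w_j)|\le C\rho^{-K}\le C/N .
\]
So the average $\widetilde\mu_t$ of the $w_j^*$ equals $\mu_t+O_p(N^{-1/2})$.

By (\ref{extra}), $T=(2\widetilde\mu_1-\widetilde\mu_2)/\sqrt m$ satisfies $T-\beta=O_p(n^{-1/2})$. The replacement rule leaves it unchanged with probability tending to one. Finally, the probability of $|\sqrt m\,\widehat\beta_1-\mu|>A$ tends to zero as $A\to\infty$, uniformly over the models. $\square$

\end{document}
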